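# UNIFORM RECONSTRUCTION OF GAUSSIAN PROCESSES IN SPACES OF SMALL DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A Gaussian process on $[0,1]$ is to be recovered in a weighted supremum norm from $n$ point observations, and the result has to lie in a fixed space of dimension $d$. We assume Sacks-Ylvisaker conditions of order zero, a mean that is Hölder continuous with exponent $1/2$, and a positive Hölder continuous weight. We show that the restriction raises the minimal error by an amount of exact order $d^{-1/2}$, uniformly for large $n$ and $d\le\theta n$, where $\theta<1$ is fixed. Hence asymptotic optimality is retained if and only if $d\ln n/n\to\infty$. Affine methods, in contrast, need $d\ge(1-o(1))n$. The upper bound is attained in the span of the functions $\cos(\pi\lfloor d^2/(4l)\rfloor t)$, $l=1,2,\dots$. These explicit spaces achieve the order $d^{-1/2}$ of the average Kolmogorov widths, which was known from a nonconstructive proof.

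KEYWORDS: Brownian motion, Sacks-Ylvisaker conditions, uniform norm, average Kolmogorov widths, nonlinear reconstruction, sparse cosine polynomials.

## 1. INTRODUCTION

We ask how many dimensions are needed to hold the outcome of an optimal reconstruction of a random path. The question arises when many paths are observed and all of them have to be stored or processed in one basis.

Let
$$X(t)=m(t)+Z(t),\qquad 0\le t\le1,$$
be Gaussian with continuous paths, mean $m$, and covariance kernel $R$. A reconstruction from $n$ observations is given by points $t_i\in[0,1]$ and a measurable map $\phi:\mathbb R^n\to C([0,1])$ through
$$\widehat X=\phi(X(t_1),\dots,X(t_n)).$$
For $1\le p<\infty$ and a weight $w$, its error is
$$e_p(\widehat X)=\Big(E\sup_{0\le t\le1}w(t)^p\,|X(t)-\widehat X(t)|^p\Big)^{1/p}.$$
Let $e(n)$ be the infimum of these errors. We assume that $R$ satisfies Sacks-Ylvisaker conditions of order zero, that $m$ is Hölder continuous with exponent $1/2$, and that $w$ is positive and Hölder continuous with some exponent $0<\alpha\le 1$.

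We write $a_n\approx b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the quotient stays between positive constants. Müller-Gronbach and Ritter (1997), extending Ritter (1990), proved
$$e(n)\approx\varepsilon_n:=\Big(\frac{\omega\ln n}{2n}\Big)^{1/2},\qquad \omega=\int_0^1w^2(t)\,dt. \tag{1}$$
Their asymptotically optimal methods take values in spaces of dimension about $n$. On the other hand, Maiorov (1993) showed that a completely known Brownian path can be approximated from a suitable $d$-dimensional space with average error of order $d^{-1/2}$, and no better.

Define $e(n,d)$ like $e(n)$, but admit only those $\phi$ whose range lies in a linear space of dimension at most $d$. The space may be chosen freely, though not in dependence on the data. Then $e(n,d)$ is bounded from below both by $e(n)$ and by a multiple of $d^{-1/2}$. If the larger bound determined the error, a large multiple of $n/\ln n$ dimensions would suffice for asymptotic optimality. We show instead that the two bounds add. For fixed $\theta<1$ and large $n$,
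$$e(n,d)-e(n)\asymp d^{-1/2},\qquad 1\le d\le\theta n. \tag{2}$$
Thus $d_n$ dimensions suffice if and only if $d_n\ln n/n\to\infty$. The saving is due to nonlinearity: for affine $\phi$ the corresponding condition is $\liminf d_n/n\ge1$.

For the upper bound in (2) we use the spaces
$$U_d=\operatorname{span}\{\cos(\pi kt):k\in\Lambda_d\},\qquad \Lambda_d=\Big\{\Big\lfloor\frac{d^2}{4l}\Big\rfloor:l=1,2,\dots\Big\}. \tag{3}$$
We prove that they achieve Maiorov's order $d^{-1/2}$. His proof is nonconstructive, and Müller-Gronbach and Ritter (1997, Remark 4) note that no explicit spaces with errors of order less than $(\ln d/d)^{1/2}$ are known. The lack of explicit optimal spaces is recorded again by Creutzig, Müller-Gronbach, and Ritter (2007). The latter paper attains the order $d^{-1/2}$ by splines with free knots, which do not form a linear space.

We know of no earlier study of $e(n,d)$. For affine methods, the bounds of Maiorov and Wasilkowski (1996) on linear widths imply that $d$ must be at least a small multiple of $n$.

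Several ideas in our construction have predecessors. That uniform approximation from a subspace can beat all linear methods goes back to worst case results of Ismagilov (1974) and Kashin (1977), and Ismagilov already used frequencies chosen by number theory. Our first lemma cuts off large coordinates and spreads the excess, as in Lyubarskii and Vershynin (2010). The worst case estimates for subsystems of bounded orthogonal systems in Guédon, Mendelson, Pajor, and Tomczak-Jaegermann (2007) lose logarithmic factors. We avoid such a loss by means of the Gaussian rotation argument of Maurey and Pisier, see Pisier (1986).

Section 2 contains the assumptions, the method, and the theorems, and Section 3 contains the proofs. We write $\|\cdot\|$ for the supremum norm on $C([0,1])$ or $\mathbb R^N$, and $\operatorname{dist}$ for the distance in this norm. The Euclidean norm is $|\cdot|$, and $H(R)$ is the reproducing kernel Hilbert space of $R$.

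## 2. RESULTS

Let $\Omega_+$ and $\Omega_-$ be the open triangles in $]0,1[^2$ where $s>t$ and $s<t$, respectively. A subscript $\pm$ on a derivative of $R$ indicates that its values on the diagonal are limits from $\Omega_\pm$. The conditions of Sacks and Ylvisaker (1966) read as follows.

(A) *$R$ is continuous. On each triangle it has continuous partial derivatives up to order two, and these extend continuously to the closure.*

(B) *$R_-^{(1,0)}(t,t)-R_+^{(1,0)}(t,t)=1$ for $0\le t\le1$.*

(C) *The functions $R_+^{(2,0)}(t,\cdot)$, $0\le t\le 1$, form a bounded subset of $H(R)$.*

Examples are the Brownian motion, the Brownian bridge, and the Ornstein-Uhlenbeck process. These conditions and the assumptions on $m$ and $w$ from the introduction are in force throughout. Constants may depend on $R$, $m$, $w$, and $p$.

Put $q=\lfloor d/2\rfloor$. The set $\Lambda_d$ contains $0,\dots,q$, and its larger elements come from $l<d-q$. Hence $\dim U_d\le d$. For instance,
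$$\Lambda_{10}=\{0,1,2,3,4,5,6,8,12,25\}.$$

**Theorem 1.** *The spaces* (3) *satisfy*
$$\big(E\operatorname{dist}(X,U_d)^p\big)^{1/p}\asymp\inf_{\dim U\le d}\big(E\operatorname{dist}(X,U)^p\big)^{1/p}\asymp d^{-1/2}.$$

*Remark 1.* Before rounding, the frequencies are quantiles of the function $u^{-2}$, which describes the decay of the Brownian spectrum. High frequencies cannot be avoided. Suppose that $U$ consists of cosine polynomials of degree at most $M$. The operator $\mathcal J$ from the proof of Lemma 4 then yields a reconstruction from $2M$ observations with $\|X-\widehat X\|\le4\operatorname{dist}(X,U)$. By (1), the average distance to $U$ is at least of order $(\ln M/M)^{1/2}$. In particular the first $d$ cosines do not attain the order $d^{-1/2}$. Since $\Lambda_d\subset\Lambda_{2d}$, however, there is one rearrangement of the cosine system whose initial segments do attain it.

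*Remark 2.* The same frequencies work for other degrees of smoothness. Let $Y$ be centered Gaussian with continuous paths, and suppose that its reproducing kernel Hilbert space lies in the Sobolev space $W_2^s([0,1])$, where $s>1/2$. Higher order reflection and a smooth cut-off extend functions to $[-1,2]$, boundedly in $C$ and in $W_2^s$, so that they vanish near $-1$ and $2$. After rescaling, Lemma 4 applies to the extension of $Y$. Hence the span of $\cos(\pi k(t+1)/3)$, $k\in\Lambda_d$, approximates $Y$ with error $O(d^{1/2-s})$. For the $r$-fold integrated Brownian motion we have $s=r+1$, and this is the order of the widths, see Creutzig *et al.* (2007).

We turn to reconstruction. For $n\ge2$ let $T_n$ consist of the $n$ points, including $0$ and $1$, that divide $[0,1]$ into intervals of equal $w^2$-measure. Let $\widehat X^L_n$ be the piecewise linear interpolant of $X$ at $T_n$. We define $\widehat X^C_{n,d}$ as a measurably chosen best uniform approximation to $\widehat X^L_n$ from $U_d$. This method requires no knowledge of $m$ or $R$.

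**Theorem 2.**

(i) *There is a constant $C$ such that, for $n\ge2$ and $1\le d\le n$,*
$$e(n,d)\le e_p(\widehat X^C_{n,d})\le e(n)+C\,d^{-1/2}.$$

(ii) *For every $0<\theta<1$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le d\le\theta n$,*
$$e(n,d)\ge e(n)+c\,d^{-1/2}.$$

*Consequently $e(n,d_n)\approx e(n)$ if and only if $d_n\ln n/n\to\infty$.*

*Remark 3.* Some restriction on $d$ is needed in (ii). The optimal method for given sampling points is the conditional mean, which lies in the span of $m$ and the functions $R(\cdot,t_i)$. Therefore $e(n,d)=e(n)$ for $d>n$. We determine only the order of the excess in (2), not an asymptotic constant.

Let $e^{\rm aff}(n,d)$ be defined like $e(n,d)$, with the further requirement that $\phi$ be affine.

**Theorem 3.** *For every $0<\theta<1$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le d\le\theta n$,*
$$e^{\rm aff}(n,d)\ge(1+c)\,e(n).$$
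*Moreover, $e^{\rm aff}(n,d_n)\approx e(n)$ if and only if $\liminf d_n/n\ge1$.*

*Remark 4.* Both lower bounds have the same source. A restriction of the range forces the reconstruction away from the conditional mean at many midpoints of the design. The fluctuation of $X$ at these midpoints is independent of this offset, and it nearly reaches its maximal size at a point where the two have the same sign. A nonlinear method can keep all offsets of order $d^{-1/2}$. The offsets of an affine method are Gaussian, so they increase the variance, and this changes the constant in (1).

## 3. PROOFS

For kernels or symmetric matrices, $K_1\ll K_2$ means that $K_2-K_1$ is positive semidefinite. We use the following standard facts, see Ledoux and Talagrand (1991): Anderson's inequality, the Sudakov-Fernique inequality, Gaussian concentration for Lipschitz functions, and the equivalence of all moments of a seminorm of a centered Gaussian vector. A centered Gaussian vector $Y\in\mathbb R^N$ with variances at most $\sigma^2$ satisfies $E\|Y\|\le\sigma(2\ln(2N))^{1/2}$.

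Let $T$ be a finite set containing $0$ and $1$, with largest gap $\Delta(T)$. Let $B^T$ consist of independent Brownian bridges between consecutive points of $T$, and let $L^T$ be its covariance kernel. Let $R^T$ be the conditional covariance kernel of $Z$ given its values on $T$. Finally, let $Q^T$ be the covariance kernel of $Z-Z^L_T$, where $Z^L_T$ is the linear interpolant of $Z$ at $T$. There is a constant $c_0$, independent of $T$, such that
$$(1-c_0\Delta(T))\,L^T\ll R^T\ll Q^T\ll(1+c_0\Delta(T))\,L^T. \tag{4}$$
This is the combination of Lemma 2 and inequality (13) in Müller-Gronbach and Ritter (1997).

Take $T=\{0,1\}$ in (4), and note that $R(\cdot,0)$ and $R(\cdot,1)$ are Lipschitz continuous by (A). It follows that $H(R)$ is continuously embedded in $W_2^1([0,1])$.

**Lemma 1.** *Let $N\ge2$, let $V\subset\mathbb R^N$ be a subspace, and let $K$ be a real $N\times N$ matrix such that $y-Ky\in V$ for all $y$. Suppose that $K$ has spectral norm at most $\nu$, where $\nu\ge1$, and that $|K_{ij}|\le\mu$ for all $i,j$. Then every centered Gaussian vector $Y$ with $\operatorname{Cov}Y\ll \mathrm{Id}$ satisfies*
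$$E\operatorname{dist}(Y,V)\le12\big(\sqrt{\ln(4\nu)}+\sqrt\mu\,\ln(2N)\big).$$

*Proof.* Put $\ell=\ln(2N)$ and $[y]=\operatorname{dist}(y,V)$. This is a seminorm, and $[y]=[Ky]$. Let $g(\sigma)$ be the supremum of $E[Y]$ over all centered Gaussian $Y$ with $\operatorname{Cov}Y\ll\mathrm{Id}$ and all variances at most $\sigma^2$. The function $g$ is nondecreasing. Splitting $Y$ into two scalar multiples of itself gives
$$g(\sigma)\le\sigma\sqrt{2\ell},\qquad g(\sigma+u)\le g(\sigma)+u\sqrt{2\ell}\quad(u\ge0). \tag{5}$$

Fix such a $Y$ with $0<\sigma\le1$, and let $t>0$. Apply $h(y)=\operatorname{sgn}(y)(|y|-t)_+$ to each coordinate. Then $[Y]\le t+[h(Y)]$ and $Eh(Y)=0$. Let $Y'$ be an independent copy of $Y$, and put
$$Y_\varphi=Y\sin\varphi+Y'\cos\varphi,\qquad Y'_\varphi=Y\cos\varphi-Y'\sin\varphi.$$
Let $D(y)$ be the diagonal matrix with entries $1_{\{|y_j|>t\}}$. We have
$$h(Y)-h(Y')=\int_0^{\pi/2}D(Y_\varphi)Y'_\varphi\,d\varphi,$$
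and $(Y_\varphi,Y'_\varphi)$ is distributed like $(Y,Y')$. Jensen's inequality yields
$$E[h(Y)]\le\frac\pi2\,E[D(Y)Y']=\frac{\pi\nu}2\,E[\nu^{-1}KD(Y)Y'].$$

Given $Y$, the vector $\nu^{-1}KD(Y)Y'$ is centered Gaussian with covariance $\ll\mathrm{Id}$. Its $i$th variance is at most $S_i^2$, where
$$S_i=\nu^{-1}\Big(\sum_jK_{ij}^2\,\chi(Y_j)^2\Big)^{1/2},\qquad \chi(y)=\min\big(1,(2|y|/t-1)_+\big).$$
Since $\sum_jK_{ij}^2\le\nu^2$ and $P(|Y_j|>t/2)\le\exp(-t^2/(8\sigma^2))$, we get
$$ES_i\le\sigma':=\exp(-t^2/(16\sigma^2)).$$
As a function of $Y$, each $S_i$ has Euclidean Lipschitz constant at most $2\mu/(\nu t)$. Gaussian concentration therefore gives
$$E\max_i(S_i-\sigma')_+\le\frac{2\mu}{\nu t}\sqrt{2\ell}.$$
By (5), $Eg(\max_iS_i)\le g(\sigma')+4\mu\ell/(\nu t)$. Altogether,
$$g(\sigma)\le t+2\nu\,g(\sigma')+7\mu\ell/t. \tag{6}$$

Let $\Theta=\sup_{0<\sigma\le1}g(\sigma)/\sqrt\sigma$, which is finite by (5), and put
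$$\tau=\sqrt{32\ln(4\nu)}+\sqrt{7\mu}\,\ell.$$
For $\sigma\le1/\ell$ we have $g(\sigma)/\sqrt\sigma\le\sqrt2\le\tau$. For $1/\ell<\sigma\le1$ take $t=\tau\sqrt\sigma$. Then
$$\sqrt{\sigma'}\le(4\nu)^{-1/\sigma}\le\frac{e^{1-1/\sigma}}{4\nu}\le\frac{\sqrt\sigma}{4\nu},$$
and (6) gives $g(\sigma)/\sqrt\sigma\le\tau+\Theta/2+7\mu\ell^2/\tau$. Hence $g(1)\le\Theta\le2\tau+14\mu\ell^2/\tau$, which implies the claim. $\square$

Put $\psi(y)=y-\lfloor y\rfloor-1/2$ and $\mathrm e(y)=\exp(2\pi iy)$. The next estimate is the classical one from the divisor problem. The additional linear phase does not affect its proof.

**Lemma 2.** *There is an absolute constant $C$ such that, for $x\ge2$, $M\le x^{5/9}$, and all real $\vartheta$,*
$$\Big|\sum_{1\le k\le M}\psi(x/k)\,\mathrm e(k\vartheta)\Big|\le C\,x^{1/3}\ln x.$$

*Proof.* The terms with $k\le x^{1/3}$ are estimated trivially. The others form $O(\ln x)$ ranges $P<k\le P'\le2P$ with $x^{1/3}\le P\le x^{5/9}$. We use two results from Graham and Kolesnik (1991, Theorems 2.2 and A.6).

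The first is van der Corput's estimate: if $|f''|\asymp\lambda$ on such a range, then $\sum_k\mathrm e(f(k))=O(P\lambda^{1/2}+\lambda^{-1/2})$. For integers $h\ne0$ it gives, uniformly in $\vartheta$,
$$\sum_{P<k\le P'}\mathrm e(hx/k+k\vartheta)=O\big((|h|x/P)^{1/2}+P^{3/2}(|h|x)^{-1/2}\big).$$
The second is Vaaler's approximation: for every integer $H\ge1$ there are coefficients $\alpha_h=O(1/|h|)$ and $\beta_h=O(1/H)$ such that
$$\Big|\psi(y)-\sum_{0<|h|\le H}\alpha_h\,\mathrm e(hy)\Big|\le\sum_{|h|\le H}\beta_h\,\mathrm e(hy)\qquad\text{for all }y.$$
Together they show that one range contributes
$$O\big(P/H+(Hx/P)^{1/2}+P^{3/2}x^{-1/2}\big).$$
For $H=\lceil Px^{-1/3}\rceil$ this is $O(x^{1/3})$. $\square$

For $N\ge2$ put $\tau_i=(i-1/2)/N$ and $z_k=(\cos(\pi k\tau_i))_{1\le i\le N}$. The vectors $z_0,\dots,z_{N-1}$ are orthogonal, and $|z_k|^2=N/2$ for $k\ge1$. Let $V_{N,d}$ be the span of those $z_k$ with $k\in\Lambda_d$ and $k<N$.

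**Lemma 3.** *There is an absolute constant $C$ such that, for $N\ge d\ge2$ and every centered Gaussian $Y\in\mathbb R^N$ with $\operatorname{Cov}Y\ll\mathrm{Id}$,*
$$E\operatorname{dist}(Y,V_{N,d})\le C\sqrt{\ln(2N/d)}.$$

*Proof.* Put $x=d^2/4$. If $N>x^{5/9}$, then $\ln N\le10\ln(2N/d)$, and the bound for $E\|Y\|$ suffices. So assume $N\le x^{5/9}$.

For $k\ge1$ the number of integers $l\ge 1$ with $\lfloor x/l\rfloor=k$ is
$$r_k=\lfloor x/k\rfloor-\lfloor x/(k+1)\rfloor.$$
Define $K$ by $Kz_k=\kappa_kz_k$, where $\kappa_0=0$ and, for $1\le k<N$,
$$\kappa_k=1-\frac{k(k+1)}x\,r_k=\frac{k(k+1)}x\Big(\psi\Big(\frac xk\Big)-\psi\Big(\frac x{k+1}\Big)\Big).$$
If $k\notin\Lambda_d$, then $\kappa_k=1$. Hence $y-Ky\in V_{N,d}$ for all $y$. The spectral norm of $K$ is at most $\nu=N^2/x=(2N/d)^2$. Its entries are
$$K_{ij}=\frac1N\sum_{k=1}^{N-1}\kappa_k\big(\cos(\pi k(\tau_i-\tau_j))+\cos(\pi k(\tau_i+\tau_j))\big).$$
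The factor $k(k+1)/x$ is increasing and at most $N^2/x$. Partial summation and Lemma 2 give
$$|K_{ij}|=O(Nx^{-2/3}\ln x)=O(x^{-1/9}\ln x).$$
Thus the term $\sqrt\mu\ln(2N)$ in Lemma 1 is bounded, and the claim follows. $\square$

Let $a_k(f)$, $k\ge0$, denote the coefficients of $f\in C([0,1])$ with respect to the system $\cos(\pi kt)$.

**Lemma 4.** *Let $s>1/2$, and let $Y$ be a centered Gaussian process on $[0,1]$ with continuous paths. Suppose that*
$$\operatorname{Var}\Big(\sum_kb_k(1+k)^sa_k(Y)\Big)\le A^2\sum_kb_k^2 \tag{7}$$
*for all finite sequences $(b_k)$. Then, for $d\ge2$,*
$$\big(E\operatorname{dist}(Y,U_d)^p\big)^{1/p}\le C(s,p)\,A\,d^{1/2-s}.$$

*Proof.* It suffices to take $p=1$. Let $q=\lfloor d/2\rfloor$. For $j\ge1$ put $M=2^jq$ and $N=2M$, and let
$$Y_j(t)=\sum_{M/2<k\le M}a_k(Y)\cos(\pi kt).$$
Define the linear map $\mathcal J:\mathbb R^N\to C([0,1])$ by
$$\mathcal Jz_k=\min(1,2-k/M)\cos(\pi k\,\cdot).$$
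In terms of the Fejér kernels $\mathcal F_M(t)=\sum_{|k|<M}(1-|k|/M)e^{i\pi kt}$,
$$\mathcal Jy(t)=\frac1{2N}\sum_{i=1}^N\sum_\pm y_i\,(2\mathcal F_{2M}-\mathcal F_M)(t\pm\tau_i).$$
Both kernels are nonnegative and have mean one over the $2N$ points $t\pm\tau_i$. Hence $\|\mathcal Jy\|\le3\|y\|$. The map $\mathcal J$ sends $V_{N,d}$ into $U_d$, and it recovers every cosine polynomial of degree at most $M$ from its values at the $\tau_i$.

By (7), the vector $(Y_j(\tau_i))_i$ has covariance $\ll4^sA^2M^{1-2s}\,\mathrm{Id}$. Since $d\le N\le2^jd$, Lemma 3 gives
$$E\operatorname{dist}(Y_j,U_d)\le C\,2^sA\,(2^jq)^{1/2-s}\sqrt{j+1}.$$
Likewise $E\|Y_j\|=O(M^{1/2-s}\sqrt{\ln N})$, so $\sum_jY_j$ converges uniformly almost surely. Comparing coefficients, we see that $Y-\sum_jY_j$ is a cosine polynomial of degree at most $q$, and therefore belongs to $U_d$. Summation over $j$ completes the proof. $\square$

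*Proof of Theorem 1.* For $h\in W_2^1([0,1])$, partial integration and Parseval's identity give
$$\sum_k(1+k)^2a_k(h)^2\le\|h\|^2+\int_0^1h'(t)^2\,dt. \tag{8}$$
The variance of a bounded linear functional of $Z$ is its squared norm on $H(R)$. Hence $Z$ satisfies (7) with $s=1$. Linear interpolation increases neither term on the right of (8). So the processes $Z_T^L$ satisfy (7) as well, with a constant that is independent of $T$.

Jackson's theorem, applied to the even periodic extension of $m$, gives $\operatorname{dist}(m,U_d)=O(d^{-1/2})$. The upper bound now follows from Lemma 4.

For the lower bound fix a set $T$ with $c_0\Delta(T)\le1/2$. By (4) we have $\frac12L^T\ll R$. The $k$th eigenvalue of $R$ on $L_2([0,1])$ is therefore at least $c/k^2$ with some $c>0$. If $\dim U\le d$, the mean squared $L_2$-distance from $Z$ to $U+\mathbb Rm$ is at least $\sum_{k>d+1}c/k^2$. This distance is at most $\operatorname{dist}(X,U)$, and the equivalence of moments yields the claim. $\square$

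We now prepare the lower bounds for reconstruction. In what follows $n$ is large, and all error terms are uniform in the reconstruction $\widehat X$.

Let $S$ divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. Choose a set $T$ of points
$$0=t_0<\dots<t_{n'}=1,\qquad n'=n+\lceil\sqrt n\rceil,$$
that contains $S$ and the $n$ sampling points of $\widehat X$. Let $s_i$ be the midpoint of $[t_{i-1},t_i]$, and put $\rho^2=1-c_0n^{-1/2}$. By (4), $\rho^2L^S\ll R$. At the points $t_i$ and $s_i$ we may therefore write $X=X'+\rho B^S$, where $X'$ is Gaussian and independent of $B^S$. Put
$$y_i=\tfrac12\big(B^S(t_{i-1})+B^S(t_i)\big),\qquad F_i=w(s_i)\big(X'(s_i)+\rho y_i-\widehat X(s_i)\big),$$
and
$$v_i=\rho^2\,n\,w(s_i)^2\,(t_i-t_{i-1})/\omega,\qquad \sigma_i=\tfrac12(\omega v_i/n)^{1/2}.$$
The Markov property of $B^S$ shows that
$$w(s_i)\big(X(s_i)-\widehat X(s_i)\big)=\sigma_i\xi_i+F_i,$$
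where the $\xi_i$ are independent standard normal variables that are independent of $F$. Thus
$$e_p(\widehat X)\ge\mathcal E:=E\Phi(F),\qquad\text{where }\ \Phi(f)=E\max_i|\sigma_i\xi_i+f_i|.$$
Since $\Delta(T)\le n^{-1/2}$ and $w$ is Hölder continuous,
$$\frac1{n'}\sum_iv_i=1+O(n^{-\alpha/2}). \tag{9}$$

Put
$$\varepsilon_n'=\tfrac12(\omega/n)^{1/2}\,E\max_{i\le\lceil n/\ln^3n\rceil}\xi_i.$$
The expected maximum of $k$ independent standard normal variables is $\sqrt{2\ln k}-O(\ln\ln k/\sqrt{\ln k})$, and it is at most $\sqrt{2\ln k}$. Hence
$$0\le\varepsilon_n-\varepsilon_n'=O(\varepsilon_n\ln\ln n/\ln n)=o(n^{-1/2}). \tag{10}$$

Suppose that at least $n/\ln^3n$ indices satisfy both $v_i\ge v$ and $|f_i|\ge a$, where $v,a\ge0$. Multiply each of the corresponding terms $\sigma_i\xi_i+f_i$ by a sign that makes $f_i$ nonnegative. The Sudakov-Fernique inequality then gives
$$\Phi(f)\ge a+\sqrt v\,\varepsilon_n'. \tag{11}$$

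**Lemma 5.** *For all sufficiently large $n$ the following holds. If $(\ln n)^{-2/3}\le\eta\le1$ and $\mathcal E\le(1+\eta)\varepsilon_n$, then for every $0<\delta<1$ at least $(1-\delta)n$ indices satisfy $v_i\ge1-5\eta/\delta$.*

*Proof.* We have $\sqrt{1+4\eta}\ge1+1.2\,\eta$. By (10) and (11) with $a=0$, fewer than $n/\ln^3n$ indices satisfy $v_i\ge1+4\eta$. Moreover $\mathcal E\ge\sigma_iE|\xi_i|$, so that $\max_iv_i=O(\ln n)$. Therefore
$$\frac1{n'}\sum_i(v_i-1)_+\le4\eta+O(1/\ln^2n).$$
By (9), the average of $(1-v_i)_+$ is at most $5\eta$. Markov's inequality completes the proof. $\square$

Given $0<\theta<1$, we fix $0<\delta<1$ such that $(1+2\delta)\theta\le(1-\delta)^2$.

**Lemma 6.** *There is a constant $\beta>0$ such that the following holds for all sufficiently large $n$. Let $n^{2/3}\le d\le\theta n$, and let $\widehat X$ take values in a space $U$ with $\dim U\le d$. Let $I$ be a set of at least $(1-\delta)n$ indices with $v_i\ge1/2$. Then there is a subspace $W\subset\mathbb R^I$ with $\dim W\ge\delta d$ such that the variables $\sum_{i\in I}a_iF_i$, $a\in W$, are jointly Gaussian and*
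$$\operatorname{Var}\Big(\sum_{i\in I}a_iF_i\Big)\ge\beta\,n\,d^{-2}\,|a|^2.$$

*Proof.* Let $\mathcal H$ be the space of continuous piecewise linear functions with knots in $T$ that vanish on $S$, normed by $\|h'\|_{L_2}$. The linear interpolant of $B^S$ at $T$ is a standard Gaussian vector in $\mathcal H$. Hence $(y_i)_{i\in I}$ has covariance matrix $\Gamma=\mathcal A\mathcal A^*$, where $\mathcal Ah=(h(s_i))_{i\in I}$.

Write $I=\{i_1<\dots<i_k\}$, and let $b=(b_0,\dots,b_k)$ with $b_0=b_k=0$. Define the piecewise linear function $h_b$ as follows: it starts at zero, has increment $b_j-b_{j-1}$ on the interval with index $i_j$, and is constant on all other intervals. The intervals with indices in $I$ have length at least $c/n$, where $c=\omega/(2\|w\|^2)$. Therefore
$$\sum_{i\in I}h_b(s_i)^2=\frac14\sum_{j=1}^k(b_j+b_{j-1})^2,\qquad \|h_b'\|_{L_2}^2\le\frac nc\sum_{j=1}^k(b_j-b_{j-1})^2.$$
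Both sums on the right are diagonal in the basis $(\sin(\pi lj/k))_j$, $1\le l<k$. For the $l$th basis vector their quotient is $\cot^2(\pi l/(2k))$.

Put $l_0=\lfloor(1+2\delta)d\rfloor$. Then $l_0\le(1-\delta)k$ and $l_0\le3d$. Since $\cot(\pi u/2)\ge2(1-u)/(\pi u)$ for $0<u<1$, we get
$$\cot(\pi l/(2k))\ge\delta k/(5d),\qquad l\le l_0.$$
On the span of the first $l_0$ basis vectors we conclude that
$$\sum_{i\in I}h_b(s_i)^2\ge\beta'\,n\,d^{-2}\,\|h_b'\|_{L_2}^2$$
with a constant $\beta'>0$. Requiring $h_b\in\mathcal H$ imposes at most $\lceil\sqrt n\rceil$ linear conditions. Thus at least $l_0-\lceil\sqrt n\rceil\ge(1+\delta)d$ eigenvalues of $\Gamma$ are at least $\beta'nd^{-2}$.

In the span of the corresponding eigenvectors, consider those $z$ with $\sum_{i\in I}z_iu(s_i)=0$ for all $u\in U$. They form a space of dimension at least $\delta d$. Let $W$ consist of the vectors $a=(z_i/w(s_i))_{i\in I}$. Then
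$$\sum_{i\in I}a_iF_i=\sum_{i\in I}z_i\,(X'(s_i)+\rho y_i).$$
These variables are jointly Gaussian, with variance at least $\rho^2\beta'nd^{-2}|z|^2$. Since $|z|\ge|a|\min w$, the claim follows. $\square$

*Proof of Theorem 2.* We first sharpen (1) to
$$e(n)=\varepsilon_n+o(n^{-1/2}). \tag{12}$$
On each interval of $T_n$, the length times the maximum of $w^2$ is at most $(1+O(n^{-\alpha}))\,\omega/n$. A standard Brownian bridge satisfies $P(\|B\|>u)\le2e^{-2u^2}$. Put $u_n=(\ln(2n)/2)^{1/2}$. For $n-1$ such bridges $B_i$ and $u\ge0$ we get
$$P\big(\max_i\|B_i\|>u_n+u\big)\le e^{-4u_nu}.$$
Hence this maximum has $L_p$-norm at most $u_n+O(1/u_n)$. By (4) and Anderson's inequality,
$$\big(E\|w\,(Z-Z^L_{T_n})\|^p\big)^{1/p}\le\varepsilon_n+O\big((n\ln n)^{-1/2}\big). \tag{13}$$
The left side is the error of the reconstruction $m+Z^L_{T_n}$, which proves the upper bound in (12).

For the lower bound apply Lemma 5 with $\eta=(\ln n)^{-2/3}$ and with $1/2$ in place of $\delta$. Either $\mathcal E>\varepsilon_n$, or (11) gives
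$$\mathcal E\ge(1-10\eta)\,\varepsilon_n'=\varepsilon_n-o(n^{-1/2}).$$

(i) Linear interpolation of $m$ at $T_n$ has uniform error $O(n^{-1/2})$. By (12) and (13), $e_p(\widehat X_n^L)\le e(n)+O(n^{-1/2})$. In the proof of Theorem 1 we saw that Lemma 4 applies to $Z^L_{T_n}$, uniformly in $n$. Hence
$$\big(E\operatorname{dist}(\widehat X_n^L,U_d)^p\big)^{1/p}=O(d^{-1/2}+n^{-1/2}),$$
and the triangle inequality gives (i).

(ii) By (12) and $d\le n$, it suffices to find a constant $\zeta>0$ such that
$$e(n,d)\ge\varepsilon_n+\zeta\,d^{-1/2} \tag{14}$$
for large $n$. Theorem 1 gives $e(n,d)\ge c_1d^{-1/2}$ with $c_1>0$. If $\varepsilon_n\le c_1d^{-1/2}/2$, then (14) holds for every $\zeta\le c_1/2$. So assume
$$d^{-1/2}\le2\varepsilon_n/c_1,$$
which implies $d\ge n^{2/3}$ for large $n$. Put $\gamma=\sqrt{\beta\delta}/4$, and choose $\zeta>0$ with
$$\zeta\le c_1\delta/20,\qquad \zeta\,(1+5/\delta)\le\gamma/4.$$
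Then $\eta=\zeta d^{-1/2}/\varepsilon_n$ satisfies $5\eta/\delta\le1/2$, and $\eta\ge(\ln n)^{-2/3}$ for large $n$.

Suppose that some reconstruction with values in a space of dimension at most $d$ has $\mathcal E\le(1+\eta)\varepsilon_n$. By Lemma 5, the set $I=\{i:v_i\ge1-5\eta/\delta\}$ satisfies the assumptions of Lemma 6. The orthogonal projection of $(F_i)_{i\in I}$ onto $W$ is Gaussian, with variance at least $\beta nd^{-2}$ in each unit direction of $W$. By Anderson's inequality and the law of large numbers for $\chi^2$-variables, the event
$$\sum_{i\in I}F_i^2\ge\tfrac12\,\beta nd^{-2}\cdot\delta d=8\gamma^2n/d \tag{15}$$
has probability at least $1/2$.

By (11), every $f$ satisfies
$$\Phi(f)\ge\Phi_0:=(1-5\eta/\delta)\,\varepsilon_n'.$$
We claim that $\Phi(f)\ge\Phi_0+\gamma d^{-1/2}$ whenever $f$ satisfies (15). Put $M=\varepsilon_n+\gamma d^{-1/2}$, so that $M=O(\varepsilon_n)$. If some $|f_i|\ge M$, then $\Phi(f)\ge M$ by Jensen's inequality, and the claim holds. Otherwise let $J=\{i\in I:|f_i|\ge\gamma d^{-1/2}\}$. Since $|I|\le2n$,
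$$8\gamma^2n/d\le2\gamma^2n/d+M^2|J|.$$
Thus $|J|\ge6\gamma^2/M^2\ge n/\ln^3n$, and the claim follows from (11).

Taking expectations and using (10), we obtain
$$\mathcal E\ge\Phi_0+\frac\gamma2\,d^{-1/2}\ge\varepsilon_n+\Big(\zeta+\frac\gamma4\Big)d^{-1/2}-o(n^{-1/2}).$$
For large $n$ this exceeds $(1+\eta)\varepsilon_n=\varepsilon_n+\zeta d^{-1/2}$, a contradiction. Hence (14) holds.

Finally, $e(n,d)$ is nonincreasing in $d$, and $d_n^{-1/2}=o(\varepsilon_n)$ is equivalent to $d_n\ln n/n\to\infty$. The last statement of the theorem therefore follows from (i) and (ii). $\square$

*Proof of Theorem 3.* We may take $d=\lfloor\theta n\rfloor$. Let $0<\eta\le\delta/10$ be a constant, to be chosen below. Suppose that an affine reconstruction with values in a space of dimension at most $d$ has $\mathcal E\le(1+\eta)\varepsilon_n$. Lemmas 5 and 6 apply with $I=\{i:v_i\ge1-5\eta/\delta\}$.

Now the whole vector $(F_i)_{i\in I}$ is Gaussian. Put $\delta'=\delta\theta/2$. By Lemma 6 and the minimax principle, its covariance matrix has at least $\delta'n'$ eigenvalues that are at least $\beta/n$. So there is an orthogonal projection $\Pi$ of rank at least $\delta'n'$ with
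$$(\beta/n)\,\Pi\ll\operatorname{Cov}\,(F_i)_{i\in I}.$$
Since $0\le\Pi_{ii}\le1$, at least $\delta'n'/2$ indices satisfy $\Pi_{ii}\ge\delta'/2$. Since $\sum_j\Pi_{ij}^2\le1$, each row has at most $16/\delta'^2$ entries of modulus greater than $\delta'/4$. Selecting indices one at a time, we find a set $J\subset I$, of size at least a fixed multiple of $n$, such that
$$\Pi_{ii}+\Pi_{jj}-2\Pi_{ij}\ge\delta'/2\qquad\text{for distinct }i,j\in J.$$
For these indices the centered errors $Y_i=\sigma_i\xi_i+F_i-EF_i$ satisfy
$$E(Y_i-Y_j)^2\ge\frac{\omega\,v}{2n},\qquad v=1-\frac{5\eta}\delta+\frac{\beta\delta'}\omega.$$
Anderson's inequality and the Sudakov-Fernique inequality give
$$\mathcal E\ge E\max_{i\in J}Y_i\ge\sqrt v\,\varepsilon_n'.$$
The constants $\beta$ and $\delta'$ do not depend on $\eta$, so we can choose $\eta$ with $\sqrt v\ge1+2\eta$. By (10), this contradicts $\mathcal E\le(1+\eta)\varepsilon_n$ for large $n$. Thus $e^{\rm aff}(n,d)\ge(1+\eta)\varepsilon_n$, and the first statement follows from (1).

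In particular, $\liminf d_n/n\ge1$ is necessary for $e^{\rm aff}(n,d_n)\approx e(n)$. Conversely, assume this condition and put $k=\min(n,d_n)$. The linear interpolant $\widehat X_k^L$ is affine and takes values in a space of dimension $k$. Its error is $\approx\varepsilon_k\approx\varepsilon_n$. $\square$

## REFERENCES

J. Creutzig, T. Müller-Gronbach, and K. Ritter, Free-knot spline approximation of stochastic processes, J. Complexity **23** (2007) 867–889.

S. W. Graham and G. Kolesnik, Van der Corput's Method of Exponential Sums, London Math. Soc. Lecture Note Ser. **126** (Cambridge University Press, Cambridge, 1991).

O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, Subspaces and orthogonal decompositions generated by bounded orthogonal systems, Positivity **11** (2007) 269–283.

R. S. Ismagilov, Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials, Russian Math. Surveys **29**:3 (1974) 169–186.

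B. S. Kashin, The widths of certain finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. **41** (1977) 334–351.

M. Ledoux and M. Talagrand, Probability in Banach Spaces (Springer, Berlin, 1991).

Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory **56** (2010) 3491–3501.

V. E. Maiorov, Average $n$-widths of the Wiener space in the $L_\infty$-norm, J. Complexity **9** (1993) 222–230.

V. E. Maiorov and G. W. Wasilkowski, Probabilistic and average linear widths in $L_\infty$-norm with respect to $r$-fold Wiener measure, J. Approx. Theory **84** (1996) 31–40.

T. Müller-Gronbach and K. Ritter, Uniform reconstruction of Gaussian processes, Stochastic Processes Appl. **69** (1997) 55–70. Statements are numbered as in the preprint of September 1995.

G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. **1206** (Springer, Berlin, 1986) pp. 167–241.

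K. Ritter, Approximation and optimization on the Wiener space, J. Complexity **6** (1990) 337–364.

J. Sacks and D. Ylvisaker, Designs for regression problems with correlated errors, Ann. Math. Statist. **37** (1966) 66–89.
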